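\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\byh}{\hat{\mathbf{y}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}:}

\begin{document}
\title{Quantize-Forward Network Coding with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-message quantize-forward (QF) is known to achieve the noisy network coding rate if the sink may wait long enough. This paper determines the best rate when every message has a deadline. The setting is a discrete memoryless network with one source and $K$ relays that run random QF codes for a fixed single-letter distribution. The source may use any code that is independent of the relay codebooks and has the prescribed composition in every block. The sink may use any decoder. It is shown that the best rate at a delay of $D$ blocks is a difference of two minimum cut values, and that a strong converse holds. Long messages achieve exactly an average of the short-message rates. Waiting more than $K$ blocks never helps, and some two-hop networks need all $K$ blocks. Finally, a five-relay network is given where hashing achieves the capacity $3/2$ with a delay of two blocks, while every QF strategy of the above kind is limited to $5/4$ at this delay.
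\end{abstract}

\section{Introduction}
A relay that cannot decode can still help by describing what it hears. The compress-forward (CF) strategy of Cover and El Gamal~\cite{CEG} forms this description by quantizing and then hashing. Quantize-forward (QF) omits the hashing, and with long messages it achieves the noisy network coding (NNC) rate~\cite{ADT,NNC}. Kramer and Hou~\cite{KH} showed that for one relay, QF with short messages achieves the CF rate with a delay of one block (see also~\cite{Zhong}). They list reduced delay among the advantages of short messages, and they mention decoders with longer windows.

For $K$ relays, short messages achieve the NNC rate with backward decoding~\cite{WuXie,HK}, or with the sliding-window decoder of Yassaee and Aref~\cite{YA}, whose delay is linear in $K$. Achievable rates for a delay of one block appear in~\cite{WuXie,KGG}. These results analyze particular decoders. They do not say what the best rate is at a given delay, or whether a better source encoder could increase it. The difficulty, noted in~\cite{Kramer09}, is that later messages on short routes interfere with earlier messages on long routes.

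Our main goal is to find this best rate. We fix the random QF relays of~\cite{KH}. We permit any decoder, and any source code that is independent of the relay codebooks and has the composition for which the quantizers were designed. If a message is given $L$ blocks and is due $D$ blocks later, then the best rate turns out to be
\begin{align}
 C(L,D)=\frac1L\sum_{d=D}^{D+L-1}\rho(d) \label{eq:main}
\end{align}
where $\rho(d)$ is an explicit single-letter expression that is non-decreasing in $d$ and constant for $d\ge K$. We then use the converse to show that hashing can be strictly better than single-letter QF under a deadline, even in a network where QF achieves capacity without one. Hashing was known to help with step-by-step decoding~\cite{KSC} and with several destinations~\cite{RY}. The gain found here holds for one sink, optimal decoding, and the best choice of QF distribution.

The closest precedents for $\rho(d)$ are linear and noiseless. Massey and Sain~\cite{MS} characterized inverses with delay by a difference of ranks. Wang and Chen~\cite{WC} showed that coding can beat routing under deadlines, and Chen, Tian, and Wang~\cite{CTW} expressed the rates of linear network codes with deadlines as rank differences. Our formula is a counterpart for noisy networks with nonlinear relays.

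\section{Taxonomy}
We use the following terms.
\begin{itemize}
\item As in~\cite{KH}, QF is CF without hashing, and hash-forward (HF)~\cite{CK} is CF without quantization.
\item Time is counted in blocks of $n$ channel uses. A relay's input in one block depends only on what it received in earlier blocks.
\item Message $W_j$ arrives just before block $(j-1)L+1$ and is due after block $jL+D$. Blocks $(j-1)L+1,\ldots,jL$ are its \emph{frame}, and $D\ge0$ is the \emph{delay}.
\item Messages are \emph{short} if $L=1$ and \emph{long} otherwise. These names describe the traffic. In either case, the source may use a message in any block after its arrival.
\end{itemize}

\section{Short Messages Suffice}\label{sec:QF}
Consider a memoryless network with finite alphabets, source input $X_0$, and sink output $Y$. Relay $k\in\K=\{1,\ldots,K\}$, $K\ge1$, has input $X_k$ and output $Y_k$. Fix a distribution
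\begin{align}
 P=P_{X_0}\Big[\prod_k P_{X_k}\Big]P_{YY_\K|X_0X_\K}\prod_kP_{\Yh_k|X_kY_k} \label{eq:P}
\end{align}
and quantization rates $R_k=I(\Yh_k;Y_k|X_k)+\eta_k$ with $\eta_k>0$. Bold letters denote words of length $n$, and a superscript $t$ lists blocks $1,\ldots,t$. A word is $\epsilon$-typical if each letter frequency is within a factor $1\pm\epsilon$ of its probability under $P$. We take $\epsilon=n^{-1/3}$.

\head{Code Construction}
For each relay $k$ and block $b$, independently draw $M_k=\lceil2^{nR_k}\rceil$ words $\bx_{kb}(v)$ from $P_{X_k}^n$. For each $v$, independently draw $M_k$ words $\byh_{kb}(v,v')$ from $P^n_{\Yh_k|X_k}(\cdot|\bx_{kb}(v))$. Let $\CB$ denote all these codebooks.

\head{Source}
The messages $W_1,\ldots,W_J$ are independent and uniform on $\lceil2^{nLR}\rceil$ values, and there are $T=JL+D$ blocks. In block $b$ the source sends an $\epsilon$-typical word $\bx_{0b}$. This word is any function of the messages that have arrived and of a seed. The seed, the messages, and $\CB$ are independent.

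\head{Relays}
Relay $k$ starts with $v_{k1}=1$. In block $b$ it sends $\bx_{kb}(v_{kb})$ and receives $\by_{kb}$. It chooses $v_{k(b+1)}$ uniformly among the $v'$ for which $(\byh_{kb}(v_{kb},v'),\bx_{kb}(v_{kb}),\by_{kb})$ is $3\epsilon$-typical. If there is no such $v'$, it chooses $1$.

\head{Sink Terminal}
The sink knows $\CB$ and the seed, and it estimates $W_j$ from $\by^{jL+D}$ by any rule. The rate $R$ is achievable if, for every $J$, there are encoders and decoders for which the probability that all $J$ estimates are correct tends to $1$ as $n\to\infty$. Probabilities are averaged over $\CB$. Let $C(L,D)$ be the supremum of the achievable rates.

\head{Analysis}
For $B\subseteq A\subseteq\K$, let $c(B)=\sum_{k\in B}[R_k-H(\Yh_k|X_k)]$ and
\begin{align}
 f(A,B)=H(Y\Yh_B|X_A)+c(B),\qquad g(A,B)=H(Y\Yh_B|X_0X_A)+c(B).
\end{align}
Both functions increase with $B$, because adding $k$ to $B$ adds at least $H(\Yh_k|X_kY_k)+c(\{k\})=\eta_k$. Call $\K=A_1\supseteq A_2\supseteq\cdots\supseteq A_{t+1}=\emptyset$ a \emph{chain}. A chain is a cut that moves over time, and $A_b$ may be viewed as the relays whose words in block $b$ the sink resolves. For $0\le s\le t$ define
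\begin{align}
 e(s,t)=\min_{\text{chains}}\Big[\sum_{b=1}^s g(A_b,A_{b+1})+\sum_{b=s+1}^t f(A_b,A_{b+1})\Big] \label{eq:e}
\end{align}
with $e(0,0)=0$, and set
\begin{align}
 r_b(d)=e(b-1,b+d)-e(b,b+d),\qquad \rho(d)=r_{K+1}(d). \label{eq:rho}
\end{align}
We prove \eqref{eq:main} in five steps. The main point is that $e(s,t)$ is the exponent of the likelihood of $t$ output blocks given the first $s$ source words.

\head{1) Cuts}
Let $Z_1,\ldots,Z_m$ be sets of random variables, and let $Z_j^*$ contain the variables that lie in at least $j$ of them. We have the uncrossing inequality
\begin{align}
 \sum_jH(Z_j)\ge\sum_jH(Z_j^*) \label{eq:uncross}
\end{align}
which follows by repeatedly replacing two incomparable sets by their union and intersection. It was applied to time-expanded networks in~\cite{ADT}. We need three consequences.

First, the sets in \eqref{eq:e} need not be nested. Call any sequence $A=(A_1,\ldots,A_{t+1})$ of subsets with $A_1=\K$ a \emph{pattern}. Let $B_b=A_b\cap A_{b+1}$, and let $U_b$ be $X_0$ for $b\le s$ and absent otherwise. Define
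\begin{align}
 F(A)=\sum_{b=1}^t\Big[H(Y\Yh_{B_b}|U_bX_{A_b})+c(B_b)+\sum_{k\in A_{b+1}\setminus A_b}R_k\Big].
\end{align}
For a chain this is the sum in \eqref{eq:e}. We claim that
\begin{align}
 \min_{\text{patterns}}F(A)=e(s,t). \label{eq:pattern}
\end{align}
Setting $A_{t+1}=\emptyset$ does not increase $F$. Suppose then that $k$ lies in $a_k$ of the $A_b$ and in $\beta_k$ of the $B_b$, so that $\beta_k\le a_k-1$. With $Z_b=\{Y,U_b,X_{A_b},\Yh_{B_b}\}$, independence of the inputs gives
\begin{align}
 F(A)=\sum_bH(Z_b)-sH(X_0)+\sum_k\big[(a_k-1)R_k-a_kH(X_k)-\beta_kH(\Yh_k|X_k)\big]. \label{eq:count}
\end{align}
Inserting $\Yh_k$ into a set that contains $X_k$, and raising $\beta_k$ by one, does not increase the right-hand side. Do this until $\beta_k=a_k-1$ for all $k$, and apply \eqref{eq:uncross}. The result is the value of the chain $A_b=\{k:a_k\ge b\}$, which proves \eqref{eq:pattern}.

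Second, $e$ is discretely midpoint convex in the sense of~\cite{Murota}. That is, for $z=(s,t)$ and $z'=(s',t')$ with $t,t'\ge1$ we have
\begin{align}
 e(z)+e(z')\ge e\big(\lceil(z+z')/2\rceil\big)+e\big(\lfloor(z+z')/2\rfloor\big). \label{eq:mid}
\end{align}
To see this, describe a chain by its counts $(s,t,a_1,\ldots,a_K)$, where $1\le a_k\le t$. Pool the sets $Z_b$ of two optimal chains and apply \eqref{eq:uncross}. The $Z_j^*$ with odd $j$ are the sets of the chain whose counts are the averages rounded up. Those with even $j$ belong to the averages rounded down. The other terms of \eqref{eq:count} are affine in the counts, so their sum is unchanged.

Third, let $f^*=\min_Af(A,A)$ and $g^*=\min_Ag(A,A)$. Then
\begin{align}
 e(s+1,t+1)&=e(s,t)+g^* &&\text{if } s\ge K, \label{eq:gshift}\\
 e(s,t+1)&=e(s,t)+f^* &&\text{if } t-s\ge K. \label{eq:fshift}
\end{align}
For ``$\le$'' in \eqref{eq:gshift}, let $A$ attain $g^*$, pool $\{Y,X_0,X_A,\Yh_A\}$ with the sets of an optimal chain for $e(s,t)$, and apply \eqref{eq:uncross}. For ``$\ge$'', note that a chain shrinks at most $K$ times. An optimal chain for $e(s+1,t+1)$ thus has $A_b=A_{b+1}$ for some $b\le s+1$, and deleting this step saves at least $g^*$. The proof of \eqref{eq:fshift} is the same with $X_0$ omitted and $b>s$.

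Now apply \eqref{eq:mid} to $(b-1,b+d)$ and $(b+1,b+d+1)$ to get $r_b(d)\ge r_{b+1}(d)$. Equality holds for $b>K$ by \eqref{eq:gshift}. Applying \eqref{eq:mid} to $(b-1,b+d+1)$ and $(b,b+d)$ gives $r_b(d+1)\ge r_b(d)$. Hence
\begin{align}
 r_b(d)\ge\rho(d)\ \text{ for all } b\ge1,\qquad \rho(d+1)\ge\rho(d), \label{eq:mono}
\end{align}
and a further use of \eqref{eq:gshift} gives
\begin{align}
 e(s,t+1)-e(s,t)=\rho(t-s)+g^*\quad\text{if } K\le s\le t. \label{eq:incr}
\end{align}

\head{2) Quantizers}
We compare the real system with two simpler ones, in the manner of the likelihood encoder analysis of~\cite{SCP}. Fix $T$ and typical source words. All $o(\cdot)$ terms below are uniform in these words.

The relay indices in block $b$ are independent of the codebooks of that block, so the relay inputs have distribution $\prod_kP_{X_k}^n$. By Chebyshev's inequality, the pair $(\bx,\by)$ sent and received by relay $k$ is $2\epsilon$-typical with probability $1-o(1)$. Given such a pair, the entries of the row $\byh_{kb}(v_{kb},\cdot)$ pass the relay's test independently, each with probability $p=2^{-nI(\Yh_k;Y_k|X_k)+o(n)}$.

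In the \emph{ideal} system, the relay draws its next index uniformly. The row entry at that index is drawn from $P^n_{\Yh_k|X_kY_k}(\cdot|\bx,\by)$, and the other entries are drawn as before. The \emph{planted} system differs from the ideal one only when $(\bx,\by)$ is $2\epsilon$-typical. The chosen entry is then drawn from $P^n_{\Yh_k|X_k}(\cdot|\bx)$ conditioned on passing the test.

Suppose $\nu$ entries of the row pass. Relative to the original distribution of the row, a passing index has weight $1/\nu$ in the real system and $1/(pM_k)$ in the planted system. The $L_1$ distance between the two distributions of row and index is thus
\begin{align}
 \mathrm{E}\,|1-\nu/(pM_k)|\le(pM_k)^{-1/2}=o(1).
\end{align}
Summing over relays and blocks, the real and planted systems are within $o(1)$ in total variation. Furthermore, every passing word satisfies $P^n(\byh|\bx)/p\le2^{o(n)}P^n(\byh|\bx,\by)$. For every event $\mathcal E$ we therefore have
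\begin{align}
 \Pr\nolimits_{\text{planted}}[\mathcal E]\le2^{o(n)}\Pr\nolimits_{\text{ideal}}[\mathcal E]. \label{eq:dom}
\end{align}

\head{3) Likelihoods}
Fix $s\le t\le T$. An index array $v=(v_{kb}:k\in\K,\,2\le b\le t+1)$ selects the words $\bx_{kb}=\bx_{kb}(v_{kb})$ and $\byh_{kb}=\byh_{kb}(v_{kb},v_{k(b+1)})$. For a pattern $A$ define
\begin{align}
 \Lambda_A(v)=\prod_{b=1}^t\frac{P^n(\by_b,\byh_{B_b,b}\,|\,\mathbf u_b,\bx_{A_b,b})}{\prod_{k\in B_b}P^n(\byh_{kb}|\bx_{kb})},\qquad
 M_A=\prod_{b=2}^{t+1}\prod_{k\in A_b}M_k
\end{align}
where $\mathbf u_b$ is $\bx_{0b}$ for $b\le s$ and absent otherwise. Observe that $\Lambda_A(v)$ depends only on the $v_{kb}$ with $k\in A_b$. Let $G_A$ be the average of $\Lambda_A(v)$ over all $v$. For the pattern with every $A_b=\K$, write $\Lambda$ and $G_{s,t}$ instead, and put $G_{0,0}=1$.

We claim that, for every $\delta>0$ and all typical source words, the real system satisfies
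\begin{align}
 2^{-n[e(s,t)+\delta]}\le G_{s,t}\le2^{-n[e(s,t)-\delta]} \label{eq:aep}
\end{align}
with probability $1-o(1)$.

Consider first the ideal system with source words drawn independently from $P_{X_0}^n$. The true array $V$ is uniform, and the true words in each block have distribution $P^n$. The distribution of $(\CB^t,\by^t)$ given $\bx_0^s$ is $\Pr[\CB^t]\,G_{s,t}$, where $\Pr[\CB^t]$ refers to the original code construction. By Hoeffding's inequality, $-\frac1n\log[\Lambda_A(V)/M_A]$ is within $\delta/3$ of $F(A)$ for all patterns, except with exponentially small probability.

For the upper bound, assign to $v$ the pattern $A_b=\{k:v_{kb}=V_{kb}\}$. Condition on $V$ and the true words. Average $\Lambda(v)$ first over the $\byh_{kb}$ with $k\notin B_b$, and then over the $\bx_{kb}$ with $k\notin A_b$. This marginalizes the numerators and leaves $\Lambda_A(V)$. At most a fraction $1/M_A$ of the arrays have pattern $A$, so Markov's inequality gives
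\begin{align}
 G_{s,t}\le2^{n\delta/3}\sum_A\Lambda_A(V)/M_A
\end{align}
except with probability $2^{-n\delta/3}$.

For the lower bound, note that $\Pr[\CB^t]\,G_A$ also sums to one over $(\CB^t,\by^t)$. Hence $\mathrm E[G_A/G_{s,t}]\le1$, and for each $A$ we have
\begin{align}
 G_{s,t}\ge2^{-n\delta/3}G_A\ge2^{-n\delta/3}\Lambda_A(V)/M_A
\end{align}
except with probability $2^{-n\delta/3}$. The number of patterns does not depend on $n$. By \eqref{eq:pattern}, the probability that \eqref{eq:aep} fails is at most $2^{-n\gamma}$ for some $\gamma>0$ and large $n$.

It remains to fix the source words. Permuting the $n$ positions of one block in all words and codebooks changes neither $G_{s,t}$ nor the ideal system. The failure probability given $\bx_0^T$ thus depends only on the types of these words. The types of typical words have probability $2^{-o(n)}$, so the failure probability given such words is at most $2^{-n\gamma+o(n)}$. By \eqref{eq:dom} it is $o(1)$ in the planted system, and hence in the real system. This proves the claim.

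\head{4) Achievability}
For each value of $W_j$, draw $L$ words independently from $P^n_{X_0}$ and use them in frame $j$. A fixed typical word is sent in the last $D$ blocks. It also replaces any atypical word, which is needed with probability $o(1)$.

At time $t=jL+D$, the sink evaluates $G_{jL,t}$ with the words of its earlier estimates and of a candidate for $W_j$. It looks for a unique candidate with $G_{jL,t}\ge2^{-n[e(jL,t)+\delta]}$. Suppose the true earlier messages are used. The true candidate passes with probability $1-o(1)$ by \eqref{eq:aep}. The words of a false candidate are independent of $\CB$ and the transmission, and averaging $G_{jL,t}$ over them gives $G_{(j-1)L,t}$. Markov's inequality, \eqref{eq:aep}, and the union bound show that the error probability vanishes if
\begin{align}
 LR+2\delta<e((j-1)L,t)-e(jL,t)=\sum_{b=(j-1)L+1}^{jL}r_b(t-b).
\end{align}
The sum is at least $\sum_{d=D}^{D+L-1}\rho(d)$ by \eqref{eq:mono}. A union bound over the $J$ messages gives ``$\ge$'' in \eqref{eq:main}.

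\head{5) Converse}
We use an auxiliary channel as in~\cite{PPV}, chosen so that each message reaches the sink just too late. Fix any encoder, seed, and decoder. Let $s_j=(j-1)L$ and $t_j=jL+D$ for $j\ge1$, and let $t_0=0$. Let $N_j$ be the sum of $G_{s_j,t_j}$ over the outputs in blocks $t_{j-1}+1,\ldots,t_j$. The \emph{late} system draws the messages and $\CB$ as the real one does. For $j=1,\ldots,J$, it then draws those outputs with probability $G_{s_j,t_j}/N_j$, or uniformly if $N_j=0$.

The first $s_j$ source words depend only on $W^{j-1}$. In the late system, $W_j$ is therefore independent of $(W^{j-1},\CB,\bY^{t_j})$, and all estimates are correct with probability at most $2^{-nJLR}$.

In the real system, the codebooks after block $t_{j-1}$ are independent of the messages and of everything up to that block. Averaging $N_j$ over these codebooks gives $G_{s_j,t_{j-1}}$. Thus, with probability $1-o(1)$, we have $N_j\le2^{n\delta}G_{s_j,t_{j-1}}$ for all $j$, and \eqref{eq:aep} holds for all $(s,t)$. Consider any messages, codebooks, and outputs with these properties. By \eqref{eq:dom}, the ratio of their planted probability to their late probability is at most
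\begin{align}
 2^{o(n)}\,G_{T,T}\prod_{j=1}^J\frac{N_j}{G_{s_j,t_j}}\le2^{n[\theta+(3J+1)\delta]+o(n)},\qquad
 \theta=\sum_{j=1}^J\big[e(s_j,t_j)-e(s_j,t_{j-1})\big]-e(T,T).
\end{align}
Since the real and planted systems are close, the real system has
\begin{align}
 \Pr[\text{all estimates are correct}]\le2^{n[\theta-JLR+(3J+1)\delta]+o(n)}+o(1). \label{eq:sc}
\end{align}
By \eqref{eq:incr}, each summand of $\theta$ with $s_j\ge K$ equals $Lg^*+\sum_{d=D}^{D+L-1}\rho(d)$. By \eqref{eq:gshift}, $e(T,T)=e(K,K)+(T-K)g^*$ for $T\ge K$. Hence $\theta-J\sum_{d=D}^{D+L-1}\rho(d)$ is bounded in $J$. If $R$ exceeds the right-hand side of \eqref{eq:main}, then \eqref{eq:sc} vanishes for large $J$ and small $\delta$. We have proved the following.

\begin{theorem}\label{th:main}
For the random QF relays above, and source codes that have typical words and are independent of the relay codebooks, $C(L,D)$ is given by \eqref{eq:main} with $\rho$ as in \eqref{eq:rho}. If $R>C(L,D)$ and $J$ is sufficiently large, then for all such codes and all decoders the probability that all estimates are correct tends to $0$ as $n\to\infty$.
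\end{theorem}

\medskip
We next identify the limiting rate. Comparing \eqref{eq:fshift} with \eqref{eq:incr} gives $\rho(d)=f^*-g^*$ for $d\ge K$. Abbreviate $f(A,A)$ and $g(A,A)$ by $f(A)$ and $g(A)$. By \eqref{eq:uncross} we have $f(A)+g(B)\ge f(A\cap B)+g(A\cup B)$. Choosing $A$ to attain $f^*$ shows that $\min_{A\subseteq B}f(A)-g(B)\le f^*-g^*$ for every $B$, and equality must hold when $B$ attains $g^*$. Expanding $f(A)-g(B)$ with the chain rule gives the next result.

\begin{theorem}\label{th:sat}
We have $\rho(0)\le\cdots\le\rho(K)=\rho(K+1)=\cdots$, and
\begin{align}
 \rho(K)=\max_{B\subseteq\K}\min_{A\subseteq B}\Big[I(X_0X_{B\setminus A};Y\Yh_A|X_A)-I(\Yh_{B\setminus A};Y_{B\setminus A}|X_0X_BY\Yh_A)-\sum_{k\in B\setminus A}\eta_k\Big]. \label{eq:nnc}
\end{align}
\end{theorem}

\medskip
As the $\eta_k$ tend to zero, \eqref{eq:nnc} becomes the NNC rate in which the relays outside $B$ are treated as noise. This rate is known to be achievable~\cite{WuXie,HK,YA}. Theorem~\ref{th:main} shows that it cannot be exceeded in our setting.

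\section{Quantization Does Not Suffice}
Consider five relays with binary inputs, and let $X_0=(S,S')$ be a pair of bits. Let $\Theta_1,\Theta_2$ be independent uniform fading bits, drawn anew for each channel use. The outputs are
\begin{align}
\begin{gathered}
 Y_1=\Theta_1S,\quad Y_2=X_1,\quad Y_3=S,\quad Y_4=S',\quad Y_5=X_4,\\
 Y=(X_2,\;X_3\oplus\Theta_2X_5,\;\Theta_1,\;\Theta_2).
\end{gathered}\label{eq:net}
\end{align}
There are two long routes, through relays $1,2$ and relays $4,5$. The short route through relay $3$ shares its input with the first and interferes with the second.

The cut with relays $1,2,3$ on the sink side bounds the capacity by $H(S)+H(\Theta_2X_5|\Theta_2)\le3/2$. QF approaches this rate if $D\ge5$. To check this, use independent uniform inputs, $\Yh_k=Y_k$, and $B=\K$ in \eqref{eq:nnc}, so that the second term vanishes. If $3\in A$, then $Y_3$ contributes one bit and the route through $4,5$ at least half a bit. If $3\notin A$, then $X_3\oplus\Theta_2X_5$ contributes one bit and the route through $1,2$ at least half a bit. We now take $L=1$ and $D=2$, and begin with an HF strategy.

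\head{Source}
The source splits each message into parts of rates $1-2\delta$ and $1/2-2\delta$. It sends them on $S$ and $S'$, respectively, with uniform random codes.

\head{Relays}
Each relay applies a fresh uniformly random hash function to its last received block. Relays $1,2,4$ hash to $n$ bits and send these bits. Relays $3,5$ hash to $n(1/2-\delta)$ bits and send them with uniform random codes.

\head{Sink Terminal}
The multi-access channel from $(X_3,X_5)$ has the individual rate bounds $1$ and $1/2$ and the sum bound $1$. The sink can thus decode both hashes in every block. Two blocks after a message is sent, the sink selects the codewords that are consistent with what all three routes delivered.

\head{Analysis}
With high probability, $\Theta_1=1$ in $n/2+o(n)$ positions. A false word on $S$ is then consistent with both of its routes with probability at most $2^{-n/2-n(1/2-\delta)+o(n)}$. A false word on $S'$ is consistent with probability at most $3\cdot2^{-n(1/2-\delta)}$. Hence HF achieves $3/2-4\delta$.

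Consider next QF with any distribution \eqref{eq:P} and any $\eta_k>0$. Theorem~\ref{th:main} and \eqref{eq:mono} give $C(1,2)\le e(0,3)-e(1,3)$. Let $(\K,A,B,\emptyset)$ attain $e(1,3)$. We may assume that $1,4\notin B$, since removing these relays does not increase $f(A,B)$ or change $H(Y|X_B)$. For $A'\subseteq A$ and $B'\subseteq A'\cap B$, use the chain $(\K,A',B',\emptyset)$ in $e(0,3)$. Since $g(\K,A)\ge g(\K,A')$, we obtain
\begin{align}
 C(1,2)\le I(X_0;Y\Yh_{A'}|X_\K)+I(X_{A\setminus A'};Y\Yh_{B'}|X_{A'})+I(X_{B\setminus B'};Y|X_{B'})-\big[f(A,B)-f(A,B')\big]. \label{eq:four}
\end{align}
Let $\lambda=I(S;\Yh_3|X_3)$ and $\mu=H(X_3)$. We choose $A'$ as $A\setminus\{4\}$ or $A\setminus\{3,4\}$, and $B'$ as $B\setminus\{5\}$ or $B\setminus\{3,5\}$. The terms of \eqref{eq:four} are bounded as follows.
\begin{enumerate}
\item The first term is at most $I(S;\Yh_3Y_1|X_3\Theta_1)\le(1+\lambda)/2\le1$. It is at most $1/2$ if $3\notin A'$.
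\item Since $4,5\notin B'$, the input $X_4$ is independent of the other variables in the second term. This term is thus zero if $A'=A\setminus\{4\}$, and at most $\mu$ otherwise.
\item The third term is at most $1$. It is at most $H(X_5)/2\le1/2$ if $3\in B'$, and at most $[H(X_3\oplus X_5)-\mu]/2\le(1-\mu)/2$ if $3\notin B$.
\item The bracket is non-negative. If $3\in B\setminus B'$, then $B'\subseteq\{2\}$, so $\Yh_3$ is independent of $(Y,\Yh_{B'},X_A)$ given $X_3$. The bracket is then at least $H(\Yh_3|X_3)+c(\{3\})=R_3\ge\lambda$.
\end{enumerate}
If $3\notin B$, take $B'=B\setminus\{5\}$ with both choices of $A'$ to get
\begin{align}
 C(1,2)\le1+\frac{1-\mu}2,\qquad C(1,2)\le\frac12+\mu+\frac{1-\mu}2.
\end{align}
If $3\in B$, take $A'=A\setminus\{4\}$ with both choices of $B'$ to get
\begin{align}
 C(1,2)\le\frac{1+\lambda}2+\frac12,\qquad C(1,2)\le\frac{1+\lambda}2+1-\lambda.
\end{align}
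In either case the two bounds sum to $5/2$. We have shown the following.

\begin{theorem}\label{th:hash}
The network \eqref{eq:net} has capacity $3/2$, and HF approaches it with short messages and a delay of two blocks. In the QF setting of Section~\ref{sec:QF}, $C(1,2)\le5/4$ for every distribution \eqref{eq:P} and all $\eta_k>0$.
\end{theorem}

\medskip
The two cases explain the loss. The sink should cancel $X_3$ as soon as it arrives, but the side information for $\Yh_3$ arrives one block later. QF ties both words to one index, so it must either accept interference or quantize coarsely. A hash lets the sink decode the two words at different times.

\section{Discussion}
\subsection*{The Cost of Long Messages}
Theorems~\ref{th:main} and~\ref{th:sat} give $C(L,D)\le C(1,D+L-1)$, with equality only if $\rho(D)=\rho(D+L-1)$. Short messages are thus best for a given time from arrival to deadline, even if one ignores the time needed to collect a long message. For messages that are due at the end of their frames, and $L\ge K$, we have
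\begin{align}
 C(L,0)=\rho(K)-\frac1L\sum_{d=0}^{K-1}[\rho(K)-\rho(d)].
\end{align}
The converse also covers hashing a long message to short ones, as proposed in~\cite{KH}, provided that all relays use QF.

\subsection*{One Relay and Outage}
For $K=1$, let $\Delta=I(\Yh_1;Y_1|X_0X_1Y)+\eta_1$. Evaluating \eqref{eq:rho} gives
\begin{align}
 \rho(0)&=I(X_0;Y|X_1)+\min[\Delta,I(X_1;Y)]-\min[\Delta,I(X_1;Y|X_0)],\\
 \rho(1)&=\min[I(X_0X_1;Y),\,I(X_0;Y\Yh_1|X_1)+\Delta]-\min[\Delta,I(X_1;Y|X_0)].
\end{align}
The pipelined decoder of~\cite{KH} requires $\Delta<I(X_1;Y)$, which suggested that backward decoding and long messages should have less outage. However, when this condition fails we have $\rho(0)=\rho(1)$, so the sink need not wait at all. More generally, the encoder of Step~4 does not depend on the channel. Suppose the fading is slow and known to the sink, and the relays operate as in Section~\ref{sec:QF} for each realization. Then short messages with $D=K$ succeed whenever $R<\rho(K)$, and every choice of $L$ and $D$ fails whenever $R>\rho(K)$.

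\subsection*{Two Hops May Need $K$ Blocks}
Consider the binary network with $X_0=(S_1,\ldots,S_K)$ and
\begin{align}
 Y_k=S_k,\qquad Y=(X_1\oplus S_2,\ \ldots,\ X_{K-1}\oplus S_K,\ X_K).
\end{align}
No relay hears another. Uniform inputs and $\Yh_k=Y_k$ give $H(YY_A|X_A)\ge K$ for every $A$, so QF approaches rate $K$ with $D=K$ by \eqref{eq:nnc}.

If $L=1$ and $D<K$, then no strategy exceeds rate $K-1$, even if the source is unrestricted and the relays apply arbitrary functions to their earlier blocks. It suffices to consider deterministic codes. Fano's inequality and a telescoping sum give
\begin{align}
 nJR-o(n)\le\sum_{j=1}^JI(W_j;\bY^{j+D}|W^{j-1})\le H(\bY^D)+\sum_{j=1}^JH(\bY_{j+D}|\bY^{j+D-1}W^{j-1})
\end{align}
where $\bY_b$ is the sink's output in block $b$. The messages $W^{j-1}$ determine $X_1$ through block $j$. If $X_k$ and $Y$ are known through block $b$, then so is $S_{k+1}$, and hence $X_{k+1}$ is known through block $b+1$. By induction, $(\bY^{j+D-1},W^{j-1})$ determines $X_k$ through block $j+\min(k-1,D)$. In particular, it determines the component $X_K$ of $\bY_{j+D}$. Thus $JR\le DK+J(K-1)$ for all $J$.

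\subsection*{Several Sinks and Limits of the Converse}
The encoder of Step~4 does not depend on the sink or on $D$. The best short-message multicast rate for sinks with delays $D_i$ is therefore $\min_i\rho_i(D_i)$, where $\rho_i$ is computed for sink $i$.

The converse of Theorem~\ref{th:main} does not cover source codes that are matched to the realized relay codebooks, or compositions that change from block to block. Also, Theorem~\ref{th:hash} concerns single-letter distributions. It does not rule out QF on long super-symbols, where a relay input confined to a small code can hash implicitly, as discussed in~\cite{KH}.

\section{Conclusion}
For random QF relays and fixed-composition source codes that are independent of the relay codebooks, the best rate under a deadline has a single-letter formula. Short messages reach the NNC rate within $K$ blocks, and long messages achieve an average of the short-message rates. Under a deadline, hashing at the relays can achieve rates that no single-letter QF strategy of this kind achieves.

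\end{document}
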